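# Auxiliary Learning with Derived Labels and its Statistical Efficiency

Claude

*Autonomous unpublished manuscript*

*Abstract:* Auxiliary labels are often derived from the primary label, as when the color of a cap is read off from the identity of a product. Such labels add nothing to the data. We ask whether they can still improve the weighted estimator of Yan, Wang, Xia and Wang (2025). We consider a correctly specified softmax model with a fixed number of classes and known rank. The features are sub-Gaussian and satisfy the linearity and constant variance conditions. The sample size $N$, dimension $p$ and number of tasks $K$ satisfy $1+K^2=o\{\min(p,N/p)\}$. Under regularity conditions, we derive the exact limiting error. The information gained from derived labels is at most the Fisher information of the discriminant features relative to the normal law, so Gaussian features allow no gain. If the class means span the discriminant space, logistic regressions on randomly corrupted copies of the primary label collect all of this information and attain a minimax lower bound. For equally likely Gaussian classes on a regular simplex, we also find the error exponent of every table of binary attributes. Balanced attributes improve on maximum likelihood by a factor exponential in the squared class separation.

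## 1. INTRODUCTION

Classifiers are routinely trained on thousands of features and a modest number of labeled examples. A common remedy is to fit auxiliary tasks next to the primary one. Since new measurements are expensive, the auxiliary labels are often obtained by looking up attributes of the primary label.

Yan, Wang, Xia and Wang (2025) proposed a simple way to use auxiliary tasks. Every task is fitted separately, and the fitted coefficient vectors are combined with weights that exploit the low rank of the coefficient matrix. Their theory treats linear regression in which each auxiliary response has noise of its own. They leave generalized linear models and the design of tasks as open topics.

Their application is of a different kind. The primary label is one of 45 bottled products, and the auxiliary labels record the cap color, label shape, liquid color and ridges. These are attributes of the product, so the primary label determines them. This raises a question. **Can an auxiliary label that carries no new information reduce the estimation error, and by how much?** With least squares it cannot, because the fit to an attribute is a fixed combination of the fits to the class indicators. We show that logistic fits behave differently.

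Two lines of research are relevant. The first is the theory of auxiliary learning. Liang et al. (2020) studied classification with auxiliary outcomes. Liu et al. (2026) bounded the error of linear networks, and Milanesio, Ingrosso and Osella (2026) analyzed online gradient descent with Gaussian inputs. Ahfock and McLachlan (2021) and Cheng, Asi and Duchi (2022) studied repeated noisy annotations. In these works the additional labels are new observations.

The second line concerns the information in the distribution of the features. Efron (1975) showed that logistic regression is less efficient than discriminant analysis for Gaussian classes, and Bull and Donner (1987) treated several classes. Li and Duan (1989) showed that misspecified regressions find the correct direction under a linearity condition. Cook and Ni (2005) optimally combined the inverse regressions of Li (1991). Closest to our work, Ma, Jiang and Henmi (2020) showed that the linearity condition can be used to improve on estimators that are efficient without it. Babichev and Bach (2018) used the score function of the features for dimension reduction. Thus it is known that the features can carry extra information. What we add is that ordinary logistic fits to derived labels can extract all of it, in diverging dimension and without a model or an estimate of the feature density.

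Our results hold under the conditions of Section 2.3, chiefly a correct softmax model, known rank, and the linearity and constant variance conditions.

1. We obtain the exact limiting error of the feasible weighted estimator with logistic auxiliary tasks, which may be misspecified and correlated.
2. Derived labels raise an information matrix from $\mathcal I_0$ to at most $\mathcal I_0+J$. Here $J$ is the Fisher information of the discriminant features relative to the normal law.
3. If the class means span the discriminant space, one universal sequence of corrupted labels attains $\mathcal I_0+J$. No estimator does better in the minimax sense, even if it knows the distribution up to a rotation.
4. For Gaussian classes on a regular simplex, we determine the error exponent of every table of deterministic binary attributes, and hence the best exponent.

Several tools are borrowed. Reaching an efficiency bound through a growing set of moment conditions goes back to Chamberlain (1987). The completeness of sigmoids with small parameters is as in Stinchcombe and White (1998). Binary codes for classes are due to Dietterich and Bakiri (1995), who used them for decoding.

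Section 2 develops the estimator and its theory. Section 3 treats deterministic attributes, and Section 4 concludes. All proofs are in the appendices.

## 2. THE ESTIMATION THEORY

### 2.1 The Model Setup

Let $(X_i,Y_i)$, $1\le i\le N$, be independent copies of $(X,Y)$. Here $Y\in\{1,\dots,L\}$ is the primary label, and $X\in\mathbb R^p$ has mean zero and covariance $\Sigma_{xx}$. Assume
$$P(Y=c\mid X)\propto\exp(\alpha_c+X^\top\beta_c),\qquad \alpha_L=0,\quad\beta_L=0 .$$
The primary coefficient matrix $B_0=(\beta_1,\dots,\beta_{L-1})$ has known rank $d\ge1$. We estimate $B_0v$ for a fixed $v\in\mathbb R^{L-1}$, under the norm $\|x\|_{xx}^2=x^\top\Sigma_{xx}x$.

Choose $U\in\mathbb R^{p\times d}$ and $U_\perp$ such that $B_0=Ub_0$ and $(U,U_\perp)^\top\Sigma_{xx}(U,U_\perp)=I_p$. We call $Z=U^\top X$ the *discriminant features*, and write $\xi=U_\perp^\top X$ and $\widetilde Z=(1,Z^\top)^\top$. Let $y=(1\{Y=c\})_{c<L}$, $q_0=E(y\mid Z)$ and $H_0=\operatorname{cov}(y-q_0)$.

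A *derived label* is specified by a vector $g_k\in[0,1]^L$. Given $(X,Y)$, the labels $Y^{(1)},\dots,Y^{(K)}\in\{0,1\}$ are independent, with
$$P(Y^{(k)}=1\mid X,Y)=g_k(Y).$$
If $g_k$ is the indicator of a set of classes, then $Y^{(k)}$ is a deterministic *attribute*. Otherwise it is a corrupted copy of $Y$, which the analyst generates by tossing coins.

Let $\sigma(x)=1/(1+e^{-x})$. For $0<Eg(Y)<1$, define $\theta_g\in\mathbb R^{1+d}$ and $r_g$ by
$$r_g=g(Y)-\sigma(\theta_g^\top\widetilde Z),\qquad E(r_g\widetilde Z)=0. \tag{2.1}$$
Lemma 1 in Appendix A shows that the solution exists and is unique. Write $\theta_{g_k}=(a_k,b_k^\top)^\top$, $q_k=\sigma(a_k+b_k^\top Z)$ and $h_k=E\{q_k(1-q_k)\}$. We do not assume that $Y^{(k)}$ follows a logistic model.

### 2.2 A Weighted Estimator

Fit a softmax regression to $Y$ and a logistic regression to each $Y^{(k)}$, all by maximum likelihood with intercepts. Collect the slopes in $\widehat B\in\mathbb R^{p\times m}$, where $m=L-1+K$. Under Condition (C2) below, $\widehat B$ estimates $B=Ub$, where $b=(b_0,b_1,\dots,b_K)$. Thus $B$ has rank $d$ however many derived labels are added. The weight is found in two steps.

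STEP 1. The role of the regression noise is played by
$$\varepsilon=\Big(\{H_0^{-1}(y-q_0)\}^\top,\ \frac{Y^{(1)}-q_1}{h_1},\ \dots,\ \frac{Y^{(K)}-q_K}{h_K}\Big)^\top,\qquad\Sigma_\varepsilon=\operatorname{cov}(\varepsilon).$$
The minimum of $w^\top\Sigma_\varepsilon w$ subject to $Bw=B_0v$ equals
$$\mathcal P_K(v)=(b_0v)^\top\mathcal I_K^{-1}(b_0v),\qquad\text{where }\ \mathcal I_K=b\Sigma_\varepsilon^{-1}b^\top. \tag{2.2}$$
Without auxiliary tasks, $\mathcal I_0=b_0H_0b_0^\top$.

STEP 2. Form $\widehat\varepsilon_i$ from the fitted probabilities. Estimate $H_0$ by the sample mean of $\operatorname{diag}(\widehat q_0)-\widehat q_0\widehat q_0^\top$, and $h_k$ by that of $\widehat q_k(1-\widehat q_k)$. Set $\widehat\Sigma_\varepsilon=N^{-1}\sum_i\widehat\varepsilon_i\widehat\varepsilon_i^\top$. Let $\widehat\Theta$ contain the eigenvectors of $\widehat B^\top\widehat B$ for its $m-d$ smallest eigenvalues. With $e=(v^\top,0^\top)^\top\in\mathbb R^m$, the FEASIBLE estimator is $\widehat B\widehat w$, where
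$$\widehat w=e-\widehat\Theta(\widehat\Theta^\top\widehat\Sigma_\varepsilon\widehat\Theta)^{-1}\widehat\Theta^\top\widehat\Sigma_\varepsilon e. \tag{2.3}$$
It may be defined arbitrarily when a fit or an inverse does not exist.

**Remark 1.** Formula (2.3) is that of Yan et al. (2025), but the covariance is different. For logistic tasks they use the diagonal matrix with entries $\widehat h_k$. The variance relevant to a correctly specified task is $1/h_k$, and derived labels also make the off-diagonal entries important.

**Remark 2.** If $K=0$ and $d=L-1$, then FEASIBLE is the maximum likelihood estimator (MLE). If $K=0$ and $d<L-1$, it is a reduced-rank version of the MLE. Comparing $\mathcal I_K$ with $\mathcal I_0$ therefore isolates the contribution of the derived labels.

### 2.3 Convergence Rate and Efficiency

We use the following conditions, in which $\tau>0$ is a constant.

- **(C1)** (FEATURE CONDITION) The sub-Gaussian norm of $X$ is bounded, and the eigenvalues of $\Sigma_{xx}$ lie in $[\tau,1/\tau]$. The numbers $L,d$ and the law of $(Y,Z)$ do not depend on $N$. The vector $Z$ has a positive, continuously differentiable density $f$ with $E\|\nabla\log f(Z)\|^4<\infty$.
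- **(C2)** (LINEARITY AND CONSTANT VARIANCE) $E(\xi\mid Z)=0$ and $E(\xi\xi^\top\mid Z)=I_{p-d}$.
- **(C3)** (TASK CONDITION) $\tau\le Eg_k(Y)\le1-\tau$ for all $k$, and $\lambda_{\min}(\Sigma_\varepsilon)\ge\tau/m$.
- **(C4)** (DIVERGENCE RATE) $m^2/p\to0$ and $m^2p/N\to0$.
- **(C5)** (COVERAGE) The vectors $E(Z\mid Y=c)$, $1\le c\le L$, span $\mathbb R^d$.

Condition (C2) is standard in dimension reduction. It holds whenever $\xi$ is independent of $Z$, as in the model of Blanchard et al. (2006), and it places no restriction on the law of $Z$. Condition (C3) excludes redundant tasks. Condition (C4) allows $K$ to be bounded or to diverge. Both (C2) and (C5) hold for Gaussian features and for Gaussian classes with a common covariance.

**Theorem 1.** *Assume (C1)–(C4). Then*
$$\frac Np\|\widehat B\widehat w-B_0v\|_{xx}^2=\mathcal P_K(v)+o_p(1).$$
*If all primary slopes are replaced by their FEASIBLE estimators and the fitted intercepts are kept, the excess population cross-entropy is $\frac{p}{2N}\{\operatorname{tr}(\mathcal I_0\mathcal I_K^{-1})+o_p(1)\}$.*

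The proof is in Appendix B. It remains to determine how large $\mathcal I_K$ can be. Define
$$J=E\big[\{\nabla\log f(Z)+Z\}\{\nabla\log f(Z)+Z\}^\top\big],\qquad\mathcal I_*=\mathcal I_0+J,$$
and let $\mathcal P_*(v)=(b_0v)^\top\mathcal I_*^{-1}(b_0v)$. Note that $J=0$ if and only if $Z$ is normal.

**Theorem 2.** *Assume (C1).*

*(a) For any derived labels satisfying (C3), we have $\mathcal I_0\preceq\mathcal I_K\preceq\mathcal I_*$.*

*(b) Assume (C5), and let $g_1,g_2,\dots$ be a dense sequence in $[1/4,3/4]^L$. Then (C3) holds with one $\tau$ for all $K$, and $\mathcal I_K\to\mathcal I_*$ as $K\to\infty$.*

*(c) Assume (C5). Suppose that, for every $g\in[1/4,3/4]^L$, the population logistic regression of $g(Y)$ on $X$ has its slope in the column space of $B_0$. Then $E(\xi\mid Z)=0$.*

Independent uniform draws from the cube give a dense sequence almost surely, so the tasks in (b) require no knowledge of the distribution. Part (c) shows that the first half of (C2) is necessary if adding derived labels is never to raise the rank.

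The limit in (b) cannot be improved by any other method. Fix a law of $(Y,Z)$ as in (C1). For $U\in\mathbb R^{p\times d}$ with orthonormal columns, let $P_U$ be the model $X=UZ+(I-UU^\top)G$, where $G\sim\mathcal N(0,I_p)$ is independent of $(Y,Z)$. These models satisfy (C1) and (C2).

**Theorem 3.** *Let $p\to\infty$ and $p/N\to0$. Let $\widetilde\beta$ be any estimator, which may use the data, any labels derived from them, and the law of $(Y,Z)$. Then, for every $\epsilon>0$,*
$$\liminf_{N\to\infty}\ \sup_U\ P_U\Big\{\frac Np\|\widetilde\beta-Ub_0v\|^2>\mathcal P_*(v)-\epsilon\Big\}>0.$$

Theorems 2 and 3 are proved in Appendix C. Together with Theorem 1, they answer our question.

**Corollary 1.** *Assume (C1), (C2), (C4) and (C5). Use the tasks of Theorem 2(b), with $K\to\infty$. Then $(N/p)\|\widehat B\widehat w-B_0v\|_{xx}^2\to_p\mathcal P_*(v)$, which is the bound of Theorem 3. This limit is smaller than $\mathcal P_0(v)$ for some $v$ if and only if $Z$ is not normal.*

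**Remark 3.** There is no conflict with the efficiency of the MLE when the law of $X$ is unrestricted. Under (C2), the non-Gaussian shape of $Z$ helps to locate the column space of $B_0$, and the conditional likelihood ignores that shape. A logistic fit to a derived label is typically misspecified, so it does depend on that shape.

**Remark 4.** The nonlinearity of the auxiliary fits is essential to the proof. We show that $\mathcal I_*$ is reached when the residuals span a certain score $S$, defined in Appendix A. Least squares residuals, on which inverse regression rests, are sums of a function of $Y$ and a linear function of $Z$. The score $S$ has this form only when the classes of $Z$ are Gaussian with a common covariance.

## 3. THE DESIGN OF DETERMINISTIC ATTRIBUTES

### 3.1 Setup and Main Result

We next ask which tables of attributes are useful. Let $L\ge3$, let the classes be equally likely, and let
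$$X\mid Y=c\ \sim\ \mathcal N\big(t(e_c-\mathbf 1/L),\,I_p\big).$$
Here $e_c$ and $\mathbf 1$ belong to $\mathbb R^L$, embedded in $\mathbb R^p$ by an unknown isometry. The class means form a regular simplex with edge length $\Delta=\sqrt2\,t$, the geometry reported for deep features by Papyan, Han and Donoho (2020). We have $d=L-1$, so $\mathcal P_0$ is the error constant of the MLE. Write $s=t^2/L$, and let $P_e$ be the Bayes error rate.

An attribute is a nonempty proper subset $A_k$ of the classes. We assume that no two attributes are equal or complementary. Define
$$u_k=\frac{1_{A_k}}{|A_k|}-\frac{1_{A_k^c}}{|A_k^c|},\qquad\kappa_k=\frac12\Big(\frac1{|A_k|}+\frac1{|A_k^c|}\Big)<1.$$
For $v\ne0$, put $u=\sum_{c<L}v_c(e_c-e_L)$, so that $B_0v=tu$. Let $\kappa(v)$ be the smallest $\kappa$ for which $u\in\operatorname{span}\{u_k:\kappa_k\le\kappa\}$. Set $\kappa(v)=1$ if no such $\kappa$ exists.

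**Theorem 4.** *In this model, (C1)–(C3) hold for every fixed $\Delta>0$ and every such table. For every $v\neq0$, we have $\mathcal P_*(v)=(L+t^2)\|u\|^2$, and the following statements hold.*

*(a) The efficiency of the MLE satisfies*
$$\frac{L+t^2}{L-1}P_e\ \le\ \frac{\mathcal P_*(v)}{\mathcal P_0(v)}\ \le\ 2\,\frac{L+t^2}{L-1}P_e.$$

*(b) Suppose the attributes are the $L-1$ nonconstant rows of a normalized Hadamard matrix of order $L$. Then $\mathcal P_*(v)/\mathcal P_K(v)\ge\exp(-s^2/4)$.*

*(c) Fix $L$, $v$ and the table, and let $\Delta\to\infty$. Then*
$$\mathcal P_K(v)\asymp\Delta\exp\{\kappa(v)\Delta^2/8\},\qquad\mathcal P_0(v)\asymp\Delta\exp(\Delta^2/8).$$

The proof is in Appendix D. All these statements concern the constants in Theorem 1, so $N$ and $p$ diverge first.

### 3.2 Example 1: Varying $L$

Let $L\to\infty$ through Hadamard orders, with $t^2=\gamma\log L$ for a fixed $\gamma>2$. Then $s\to0$. Also $P_e\to0$, since the maximum of $L-1$ standard normals is $\{1+o_p(1)\}\sqrt{2\log L}$. The efficiency of the MLE thus tends to zero, while that of FEASIBLE tends to one.

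For a numerical case, take $L=44$ and $P_e=0.05$. The union bound $P_e\le43\,\Phi(-\Delta/2)$ gives $\Delta\le6.1$, so $s\le0.423$. The efficiency of the MLE is then below 15%, and that of FEASIBLE is above 95%.

### 3.3 Example 2: Varying the Attribute Table

By Theorem 4(c), a contrast enjoys an exponential gain exactly when it lies in the span of the attributes. Otherwise the gain stays bounded as $\Delta\to\infty$. The smallest possible exponent is
$$\kappa_{\min}=\tfrac12\big(1/\lfloor L/2\rfloor+1/\lceil L/2\rceil\big),$$
which equals $2/L$ for even $L$. Suitable $L-1$ balanced attributes attain it for all contrasts. Indeed, exchanging two classes across a balanced split changes $u_k$ by a multiple of $e_c-e_{c'}$, so balanced attributes span $\mathbf 1^\perp$.

The best attributes are thus the hardest ones to predict. A logistic fit learns from observations near its boundary, and a balanced split has many more of them than the primary task has. Since $\kappa_{\min}>0$, no table of binary attributes is efficient for fixed $L$ and large $\Delta$. The corrupted labels of Corollary 1 are efficient at every $\Delta$.

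## 4. CONCLUDING REMARKS

Under the stated conditions, labels derived from the primary label are worth exactly the non-Gaussian information $J$ in the discriminant features. They are worthless for Gaussian features, which are the usual choice in simulations. They can be very valuable for clustered features.

Several questions remain. First, our theory requires $p/N\to0$ and fixed features. The application of Yan et al. (2025) fine-tunes 1,920 features on a few thousand images. We therefore identify a mechanism for improvement, but do not claim to account for their numerical results. Second, we give no rate for the convergence of $\mathcal I_K$ to $\mathcal I_*$. Third, the best attribute table for irregularly placed class means is unknown.

## SUPPLEMENTARY MATERIALS

Throughout, $c$ and $C$ in bounds denote positive constants that depend neither on $N$ nor on the task.

### Appendix A. Two Useful Lemmas

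**Lemma 1.** *Assume (C1). On $\{g:\tau\le Eg(Y)\le1-\tau\}$, equation (2.1) has a unique solution $\theta_g$, which is bounded and continuous in $g$. Under (C3), it follows that $h_k\ge c$ and $\|\varepsilon\|\le C\sqrt m$.*

*Proof.* Put $\eta=\theta^\top\widetilde Z$. Equation (2.1) is the first-order condition for the strictly convex function
$$\ell_g(\theta)=E\big[g(Y)\log(1+e^{-\eta})+\{1-g(Y)\}\log(1+e^{\eta})\big].$$
Let $q_{\min}(Z)>0$ be the smallest of the $L$ class probabilities. Both $g$ and $1-g$ have a coordinate of size at least $\tau$. Hence $\ell_g(\theta)\ge\tau E\{q_{\min}(Z)|\eta|\}\ge c\|\theta\|$, while $\ell_g(0)=\log2$. This gives existence and boundedness. Continuity follows from uniqueness and the joint continuity of $\ell_g(\theta)$. The last two bounds follow by compactness. ∎

Define
$$S_0=b_0(y-q_0),\qquad S_1=\nabla\log f(Z)+Z,\qquad S=S_0+S_1.$$
Let $\Pi_K$ be the $L^2$ projection onto the span of the coordinates of $\varepsilon$.

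**Lemma 2.** *Assume (C1) and (C3). Then $E(S_1\widetilde Z^\top)=0$, $E(S\widetilde Z^\top)=0$, $\operatorname{cov}(S)=\mathcal I_*$ and $E(S\varepsilon^\top)=b$. Moreover,*
$$\mathcal I_K=\operatorname{cov}(\Pi_KS)=\mathcal I_0+\operatorname{cov}(\Pi_KS_1). \tag{A.1}$$

*Proof.* Integration by parts gives $E\nabla\log f(Z)=0$ and $E\{\nabla\log f(Z)Z^\top\}=-I_d$. Also $E(S_0\mid Z)=0$. These facts prove the first three claims.

Let $\varrho(c,z)$ be the joint density of $(Y,Z)$, so that $\nabla_z\log\varrho=S-Z$. Suppose $\phi(c,z)$ and its gradient in $z$ are bounded, and $E(Z\phi)=0$. Integrating by parts in each class gives $E(S\phi)=-E\nabla_z\phi$.

Taking $\phi=r_{g_k}$ gives $E(Sr_{g_k})=h_kb_k$. The difference $Y^{(k)}-g_k(Y)$ is uncorrelated with $S$, so $E\{S(Y^{(k)}-q_k)\}=h_kb_k$. Taking the coordinates of $y-q_0$ gives $E\{S(y-q_0)^\top\}=b_0H_0$. Thus $E(S\varepsilon^\top)=b$, and $\Pi_KS=b\Sigma_\varepsilon^{-1}\varepsilon$ has covariance $\mathcal I_K$.

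Finally, $\Pi_KS_0=S_0$, so $E\{S_0(\Pi_KS_1)^\top\}=E(S_0S_1^\top)=0$. This proves (A.1). ∎

Theorem 2(a) follows at once from (A.1).

### Appendix B. Proof of Theorem 1

Write $\delta=\sqrt{p/N}$ and $\Sigma=\Sigma_\varepsilon$. All labels are independent of $X$ given $Z$. Hence (C2) remains valid when we also condition on the labels.

STEP 1 (*Expansion of each fit*). Use the coordinates $x=(1,Z^\top,\xi^\top)^\top$, which are isotropic and sub-Gaussian. Each fit minimizes
$$N^{-1}\sum_i\{\psi(\Gamma^\top x_i)-y_i^\top\Gamma^\top x_i\},\qquad\psi(\eta)=\log\Big(1+\sum_je^{\eta_j}\Big).$$
In this step $y_i$ is the response of the task at hand, and $\Gamma$ has at most $L-1$ columns.

By (C2), the population minimizer $\Gamma^*$ has zero $\xi$-rows, and the population Hessian $\mathcal H$ at $\Gamma^*$ is block diagonal. Its $\xi$-block is $H_0\otimes I$ for the primary task and $h_kI$ for task $k$. Lemma 1 gives $\mathcal H\succeq cI$.

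Let $-G_N$ and $\widehat{\mathcal H}$ be the empirical gradient and Hessian at $\Gamma^*$. Bernstein's inequality and a net argument (Vershynin, 2018, Chapter 4) give, with probability at least $1-Ce^{-p}$,
$$\|G_N\|_F\le C\delta,\qquad\|\widehat{\mathcal H}-\mathcal H\|\le C\delta,\qquad\Big\|N^{-1}\sum_ix_ix_i^\top\Big\|\le C. \tag{B.1}$$
We claim that, for each fixed $R$, with probability at least $1-e^{-p}$,
$$\sup_{\|z\|\le R\delta}N^{-1}\sum_i\min\{(x_i^\top z)^4,(x_i^\top z)^2\}\le C_R\delta^4. \tag{B.2}$$

The function $\rho(a)=(\sqrt{1+a^2}-1)^2$ is convex and satisfies $c\min(a^4,a^2)\le\rho(a)\le\min(a^4,a^2)$. Take a $1/2$-net $\mathcal N$ of the unit sphere with at most $5^{p+1}$ points. The unit ball is contained in twice the convex hull of $\mathcal N$. By convexity, it suffices to bound $N^{-1}\sum_i\rho(\omega x_i^\top n)$ for $n\in\mathcal N$, where $\omega=2R\delta$.

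Put $T_i=\omega^{-2}\rho(\omega x_i^\top n)$. For a small constant $\lambda>0$,
$$Ee^{\lambda T_i}\le1+\lambda E(T_ie^{\lambda T_i})\le1+\lambda\omega^2E\{(x^\top n)^4e^{\lambda(x^\top n)^2}\}\le1+C\omega^2.$$
Thus $\sum_iT_i\le\lambda^{-1}(CN\omega^2+5p)$ with probability at least $1-e^{-5p}$. A union bound proves (B.2).

The second and third derivatives of $\psi$ are bounded, so
$$\|\nabla\psi(\eta+a)-\nabla\psi(\eta)-\nabla^2\psi(\eta)a\|\le C\min(\|a\|^2,\|a\|).$$
Apply Cauchy–Schwarz, (B.1), and (B.2) to each column of a perturbation $D$. The empirical gradient at $\Gamma^*+D$ is then $-G_N+\mathcal HD+O(\delta^2)$, uniformly over $\|D\|_F\le R\delta$.

For a large fixed $R$ and large $N$, this gradient points outward on the sphere $\|D\|_F=R\delta$. The strictly convex loss therefore has its minimizer inside, and
$$\|\widehat\Gamma-\Gamma^*-\mathcal H^{-1}G_N\|_F\le C\delta^2. \tag{B.3}$$
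Since $m=o(p)$, this holds for all tasks simultaneously with probability tending to one.

STEP 2 (*The error matrix*). Write $\widehat B=U(b+D_1)+U_\perp D_2$ and $\mathcal E=N^{-1}\sum_i\xi_i\varepsilon_i^\top$. By (B.3), $\|D_2-\mathcal E\|_F=O_p(\sqrt m\delta^2)$. For each task, the $(1,Z)$-block of $\mathcal H^{-1}G_N$ has second moment at most $C/N$. Hence $\|D_1\|_F=O_p(\sqrt{m/N}+\sqrt m\delta^2)$. Since $\|\Sigma^{-1/2}\|\le C\sqrt m$, Condition (C4) gives
$$\|D_1\Sigma^{-1/2}\|+\|(D_2-\mathcal E)\Sigma^{-1/2}\|=o_p(\delta). \tag{B.4}$$

Put $\bar\varepsilon=\Sigma^{-1/2}\varepsilon$ and $p'=p-d$. Then $\|\bar\varepsilon\|\le Cm$, $E\|\bar\varepsilon\|^2=m$, and
$$\frac N{p'}\Sigma^{-1/2}\mathcal E^\top\mathcal E\Sigma^{-1/2}=\frac1{Np'}\sum_{i,j}(\xi_i^\top\xi_j)\bar\varepsilon_i\bar\varepsilon_j^\top.$$
By (C2), the part with $i=j$ has mean $I_m$. Its Frobenius variance is at most $Cm^4/N$, which tends to zero by (C4). The terms with $i\ne j$ have mean zero and are uncorrelated across unordered pairs. Their total has mean squared Frobenius norm at most $2m^2/p'\to0$. Hence
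$$\big\|\delta^{-2}\Sigma^{-1/2}D_2^\top D_2\Sigma^{-1/2}-I_m\big\|=o_p(1). \tag{B.5}$$

STEP 3 (*The covariance estimator*). The fitted probabilities are Lipschitz functions of the linear predictors. By (B.1) and (B.3), their empirical mean squared errors are $O(\delta^2)$, uniformly over tasks. The estimators of $H_0$ and $h_k$ have error $O(\delta)$, where the sampling part is the intercept block of (B.1). Thus
$$N^{-1}\sum_i\|\Sigma^{-1/2}(\widehat\varepsilon_i-\varepsilon_i)\|^2=O_p(m^2\delta^2)=o_p(1).$$
Also $E\|N^{-1}\sum_i\bar\varepsilon_i\bar\varepsilon_i^\top-I_m\|_F^2\le Cm^4/N$. Consequently,
$$\|\Sigma^{-1/2}\widehat\Sigma_\varepsilon\Sigma^{-1/2}-I_m\|=o_p(1). \tag{B.6}$$

STEP 4 (*The weight*). Let $\widehat Q$ contain the $d$ leading left singular vectors of $\widehat B$. The weight (2.3) minimizes $w^\top\widehat\Sigma_\varepsilon w$ subject to $\widehat Q^\top\widehat B(w-e)=0$.

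We have $\|\widehat B-B\|=O_p(\sqrt m\delta)=o_p(1)$. The $d$th singular value of $B$ is at least that of $B_0$, which is bounded below. Let $Q$ be an orthonormal basis of the column space of $U$. By Wedin's (1972) theorem, $\widehat Q=QO+o_p(1)$ in operator norm for some orthogonal $O$. In particular, $(\widehat Q^\top U)^{-1}=O_p(1)$.

By (C2), $E\|Q^\top U_\perp\mathcal E\Sigma^{-1/2}\|_F^2\le Cm/N=o(\delta^2)$. Together with (B.4) and (B.5), this gives
$$\widehat b:=(\widehat Q^\top U)^{-1}\widehat Q^\top\widehat B=b+D_3,\qquad\|D_3\Sigma^{-1/2}\|=o_p(\delta).$$
The constraint reads $\widehat b(w-e)=0$. Using (B.6) and $\mathcal I_0\preceq\mathcal I_K\preceq\mathcal I_*$, its minimum value is
$$\widehat w^\top\widehat\Sigma_\varepsilon\widehat w=(\widehat be)^\top(\widehat b\widehat\Sigma_\varepsilon^{-1}\widehat b^\top)^{-1}(\widehat be)=\mathcal P_K(v)+o_p(1).$$
By (B.6), the same holds for $\widehat w^\top\Sigma\widehat w$. In particular, $\|\Sigma^{1/2}\widehat w\|$ and $\|\Sigma^{1/2}(\widehat w-e)\|$ are $O_p(1)$.

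The constraint gives $b(\widehat w-e)=-D_3(\widehat w-e)$. Therefore
$$\|\widehat B\widehat w-B_0v\|_{xx}^2=\|D_1\widehat w-D_3(\widehat w-e)\|^2+\|D_2\widehat w\|^2.$$
The first term is $o_p(\delta^2)$. By (B.5), the second is $\delta^2\{\mathcal P_K(v)+o_p(1)\}$. This proves the first claim.

For the second claim, note that $\widehat w$ is linear in $v$. By polarization, the $\xi$-block $D_\xi$ of the slope error satisfies $D_\xi^\top D_\xi=\delta^2\{b_0^\top\mathcal I_K^{-1}b_0+o_p(1)\}$. The errors in the $Z$-block and in the intercepts are $o_p(\delta)$. A Taylor expansion of the population loss gives the excess $\frac12\operatorname{tr}(H_0D_\xi^\top D_\xi)+o_p(\delta^2)$, as required. ∎

### Appendix C. Proofs of Theorems 2 and 3

**Lemma 3.** *Assume (C1) and (C5). The closed span of $\{r_g:g\in[1/4,3/4]^L\}$ contains every $\phi(Z)\in L^2$ with $E(\phi\widetilde Z)=0$.*

*Proof.* Define $\Lambda:\mathbb R^L\to\mathbb R^{1+d}$ by $\Lambda g=E\{g(Y)\widetilde Z\}$. This map is onto, by (C5) and $EZ=0$. Since $\Lambda\mathbf 1=(1,0^\top)^\top$, it has a linear right inverse $\Lambda^+$ that sends $(1,0^\top)^\top$ to $\mathbf 1$. Define a bounded linear operator on $L^2(Z)$ by
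$$T\phi=\{\Lambda^+E(\phi\widetilde Z)\}(Y)-\phi(Z).$$

Let $\phi_\theta=\sigma(\theta^\top\widetilde Z)$. The vector $g=\Lambda^+E(\phi_\theta\widetilde Z)$ equals $\mathbf 1/2$ at $\theta=0$. It therefore lies in the cube for all $\theta$ in a small ball around zero. By construction, $\theta$ solves (2.1) for this $g$, so $r_g=T\phi_\theta$.

We show that these $\phi_\theta$ have dense span in $L^2(Z)$. Suppose $\phi$ is orthogonal to all of them. Differentiating $j$ times in the slope at zero gives
$$\sigma^{(j)}(a)\,E\{\phi(Z)(z^\top Z)^j\}=0$$
for all $z$ and all small $a$. Since $\sigma$ is analytic and not a polynomial, $\sigma^{(j)}$ does not vanish identically on any interval. Thus $\phi$ is orthogonal to all polynomials. As $Z$ is sub-Gaussian, the Laplace transform of $\phi f$ is entire. All its derivatives vanish at zero, so $\phi=0$.

The closed span of the $r_g$ therefore contains $T\phi$ for every $\phi\in L^2(Z)$. If $E(\phi\widetilde Z)=0$, then $T\phi=-\phi$. ∎

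*Proof of Theorem 2(b).* Write $Y^{(k)}-q_k=r_{g_k}+\zeta_k$, where $\zeta_k=Y^{(k)}-g_k(Y)$. The $\zeta_k$ are uncorrelated with each other and with all functions of $(X,Y)$. Their variances lie in $[3/16,1/4]$.

Split $w$ into its primary part $w_0$ and its auxiliary part $w_1$. Since $h_k\le1/4$,
$$w^\top\Sigma_\varepsilon w\ge3\|w_1\|^2,\qquad(w^\top\Sigma_\varepsilon w)^{1/2}\ge c\|w_0\|-C\sqrt K\|w_1\|.$$
Hence $\|w\|^2\le Cm\,w^\top\Sigma_\varepsilon w$, which gives (C3).

For any $g$ in the cube, choose distinct indices $k_j$ with $g_{k_j}\to g$. By Lemma 1,
$$n^{-1}\sum_{j\le n}\{Y^{(k_j)}-q_{k_j}\}\to r_g\quad\text{in }L^2.$$
By Lemmas 2 and 3, each coordinate of $S_1$ thus lies in the closed span of all the task residuals. It follows that $\Pi_KS_1\to S_1$, and (A.1) finishes the proof. ∎

*Proof of Theorem 2(c).* Under the hypothesis, the population fit on $X$ equals $\sigma(\theta_g^\top\widetilde Z)$. Its first-order condition gives $E(\xi r_g)=0$ for all $g$ in the cube. The function $\phi=E(\xi_j\mid Z)$ satisfies $E(\phi\widetilde Z)=0$. Lemma 3 then gives $E\phi^2=E(\xi_j\phi)=0$. ∎

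*Proof of Theorem 3.* We use the van Trees inequality (Gill and Levit, 1995) in the following form. Let the data density be continuously differentiable in a scalar parameter, with mean-zero score and Fisher information at most $I$. Under the prior $A^{-1}\cos^2(\pi\gamma/2A)$ on $[-A,A]$, every estimator has mean squared error at least $(I+\pi^2/A^2)^{-1}$.

Write $\mathcal P=\mathcal P_*(v)$, and assume $0<\epsilon<\mathcal P$ without loss of generality. Put $a=\mathcal I_*^{-1}b_0v$, so that $a^\top b_0v=a^\top\mathcal I_*a=\mathcal P$. For $\gamma\in[-R/\sqrt N,R/\sqrt N]^{p-d}$, set
$$U_\gamma=\begin{pmatrix}(I_d-\|\gamma\|^2aa^\top)^{1/2}\\ \gamma a^\top\end{pmatrix}.$$
Since $\|\gamma\|^2\le R^2p/N\to0$, this is well defined for large $N$. Its columns are orthonormal, and the lower block of $U_\gamma b_0v$ is $\mathcal P\gamma$.

The density of one observation is $\varrho(c,U^\top x)\varphi_p(x)/\varphi_d(U^\top x)$, where $\varphi_n$ is the standard normal density on $\mathbb R^n$. With $\dot U=\partial U_\gamma/\partial\gamma_j$, the score for $\gamma_j$ is
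$$S^\top\dot U^\top UZ+S^\top\dot U^\top(I-UU^\top)G.$$
It has mean zero by Lemma 2. Uniformly in $j$ and $\gamma$, we have $\dot U^\top U=O(\|\gamma\|)$ and $\dot U^\top\dot U=aa^\top+O(\|\gamma\|^2)$. Also $E\|S\|^2\|Z\|^2<\infty$ by (C1). The Fisher information per observation is therefore $\mathcal P+o(1)$. Derived labels are a randomization that does not depend on $U$, so they add nothing to it.

Give the $\gamma_j$ independent cosine priors. Clip each lower coordinate of $\widetilde\beta$ to $[-\mathcal PR/\sqrt N,\mathcal PR/\sqrt N]$. Let $\ell$ be $N/p$ times the squared distance from the clipped vector to $\mathcal P\gamma$. Then $\ell$ is at most the loss in the theorem, and $\ell\le4\mathcal P^2R^2$.

Apply the van Trees inequality to each coordinate, given the others. This yields
$$E\ell\ge\frac{\mathcal P^2}{\mathcal P+\pi^2/R^2}-o(1)\ge\mathcal P-\epsilon/2$$
for a large fixed $R$ and large $N$. Hence $\ell>\mathcal P-\epsilon$ with probability at least $\epsilon/(8\mathcal P^2R^2)$ under the prior. ∎

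### Appendix D. Proof of Theorem 4

STEP 1 (*The primary task*). Let $x$ be the projection of $X$ onto $\mathcal V=\mathbf 1^\perp\subset\mathbb R^L$. Then $x=t(e_Y-\mathbf 1/L)+G$, with $G$ standard normal on $\mathcal V$, and $Z=x/\sqrt{1+s}$. Conditions (C1) and (C2) are immediate.

We have $S=Z-(1+s)\{Z-E(Z\mid Y)\}$, so $\mathcal I_*=sI$. Since $b_0v=\sqrt{1+s}\,tu$, the formula for $\mathcal P_*$ follows.

Let $\bar q\in\mathbb R^L$ contain all the class probabilities, and put $h_0=E(1-\|\bar q\|^2)/(L-1)$. By symmetry, $e_Y-\bar q$ has covariance $h_0I$ on $\mathcal V$. Since $S_0=\sqrt{1+s}\,t(e_Y-\bar q)$, we obtain $\mathcal I_0=(1+s)t^2h_0I$. Part (a) follows from
$$1-\max_c\bar q_c\le1-\|\bar q\|^2\le2(1-\max_c\bar q_c).$$
Moreover, $\Phi(-\Delta/2)\le P_e\le(L-1)\Phi(-\Delta/2)$. Thus $h_0\asymp\Delta^{-1}e^{-\Delta^2/8}$ as $\Delta\to\infty$.

STEP 2 (*One attribute*). The variable $u_k^\top x$ is normal with variance $\|u_k\|^2$ in every class. Its mean is $t/|A_k|$ on $A_k$ and $-t/|A_k^c|$ on $A_k^c$. Hence
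$$P(Y\in A_k\mid u_k^\top x)=\sigma(a_k+tu_k^\top x)$$
for a suitable $a_k$.

Let $r_k$ be the corresponding residual. The vector $E(xr_k)$ is invariant under permutations within $A_k$ and within $A_k^c$, so it is parallel to $u_k$. It is also orthogonal to $u_k$, and therefore zero. This verifies (2.1), and gives $b_k=\sqrt{1+s}\,tu_k$ and $Er_k^2=h_k$.

Put $\omega=|A_k|/L$ and $\Delta_k=t\|u_k\|=\Delta\sqrt{\kappa_k}$. Integrating $q_k(1-q_k)$ against the two-component normal mixture gives
$$h_k=e^{-\Delta_k^2/8}\int\frac{\omega(1-\omega)\varphi_1(z)\,dz}{\omega e^{\Delta_kz/2}+(1-\omega)e^{-\Delta_kz/2}}\ \asymp\ \Delta^{-1}e^{-\kappa_k\Delta^2/8}, \tag{D.1}$$
where the last relation holds as $\Delta\to\infty$.

STEP 3 (*Nonsingularity*). A linear relation among the coordinates of $\varepsilon$ would make $\sum_kw_kq_k(x)+\sum_{c<L}w_c'\bar q_c(x)$ constant on $\mathcal V$. This identity extends to complex $x$ as one between meromorphic functions.

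Take a complex hyperplane on which $1+\exp(a_k+tu_k^\top x)$ vanishes. No other $u_j$ is parallel to $u_k$. Neither is any $e_c-e_{c'}$, because $L\ge3$ and $u_k$ has no zero entry. On this hyperplane, every other denominator is thus a sum of exponentials with distinct frequencies, and is not identically zero. The pole of $q_k$ cannot cancel, so $w_k=0$. Then $w'=0$ because $H_0\succ0$. This proves (C3).

STEP 4 (*Hadamard attributes*). Let $\chi_k\in\{\pm1\}^L$ be the nonconstant rows, so that $u_k=2\chi_k/L$ and $\Delta_k^2=4s$. The variables $G_k=\chi_k^\top G/\sqrt L$ are independent standard normals, and
$$r_k=\chi_k(Y)\,\sigma\{-2s-2\sqrt s\,\chi_k(Y)G_k\}.$$
Given $Y$, the variables $\chi_k(Y)G_k$ are again independent standard normals. Since $E\chi_j(Y)\chi_k(Y)=0$ for $j\ne k$, the $r_k$ are uncorrelated.

Projecting $S$ onto the $r_k$ alone gives, by Lemma 2,
$$\mathcal I_K\succeq\sum_kh_kb_kb_k^\top=4h_1(1+s)\,\mathcal I_*.$$
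By (D.1) and $\cosh z\le e^{z^2/2}$,
$$4h_1=e^{-s/2}E\operatorname{sech}(\sqrt sG_1)\ge e^{-s/2}(1+s)^{-1/2}.$$
The efficiency is therefore at least $\{(1+s)e^{-s}\}^{1/2}\ge e^{-s^2/4}$. This proves (b).

STEP 5 (*The exponent*). We first show that different tasks are asymptotically uncorrelated. For $n\in\mathcal V$, put
$$F_n=\min\{1,\exp(-tn^\top G-t^2\|n\|^2/2)\}.$$
Given $Y=c$, we have $|r_k|\le LF_{\pm u_k}$, with the plus sign if $c\in A_k$. We also have $\|e_Y-\bar q\|\le\sqrt2\sum_{c'\ne c}F_{e_c-e_{c'}}$. The inequality $\min(1,z)\le z^{1/4}$ and the normal moment generating function give
$$E(F_nF_{n'})\le\exp\Big\{-\frac{t^2(\|n\|^2+\|n'\|^2)}{16}-\frac{t^2\|n-n'\|^2}{32}\Big\}.$$

Vectors $n$ and $n'$ that come from different tasks are distinct. Compare this bound with (D.1) and with the order of $h_0$. Every correlation between residuals of different tasks is then $O(te^{-ct^2})$.

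It follows that $\Sigma_\varepsilon$ lies between $1-o(1)$ and $1+o(1)$ times its block diagonal part, in the positive semidefinite order. By (2.2),
$$\mathcal P_K(v)=\{1+o(1)\}\,u^\top M^{-1}u,\qquad M=h_0I+\sum_kh_ku_ku_k^\top.$$

For the upper bound, use
$$u^\top M^{-1}u=\min\Big\{\frac{\|u_0\|^2}{h_0}+\sum_k\frac{w_k^2}{h_k}\ :\ u_0+\sum_kw_ku_k=u\Big\}.$$
If $\kappa(v)<1$, represent $u$ by attributes with $\kappa_k\le\kappa(v)$. Otherwise take $u_0=u$. In both cases the value is at most $C\Delta e^{\kappa(v)\Delta^2/8}$.

For the lower bound, choose a fixed $z\in\mathcal V$ with $z^\top u=1$ and $z^\top u_k=0$ whenever $\kappa_k<\kappa(v)$. Such a vector exists by the definition of $\kappa(v)$. Then
$$u^\top M^{-1}u\ge\frac1{z^\top Mz}\ge c\Delta e^{\kappa(v)\Delta^2/8}.$$
This proves (c), including the case $K=0$. ∎
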